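# Two Projections Are Universal: Galerkin Iterations and Spectrally Normalized ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned maps with a guaranteed Lipschitz constant are needed in certified classification, optimal transport, and imaging. The usual way to get the guarantee is to bound the spectral norm of every weight matrix by 1. Anil, Lucas, and Grosse [1] left open whether such networks can approximate every 1-Lipschitz function, even with the sorting activation that they introduced to overcome the limitations of ReLU. We show that they can, and that ReLU suffices: every 1-Lipschitz map from a compact subset of $\mathbb R^d$ to $\mathbb R^k$ is a uniform limit of ReLU networks of width $d+k+1$ with orthogonal hidden weights. For $k=d$ this width is within one of optimal.

We also study Gordon's Galerkin method [2], which replaces projection onto the intersection of a convex set and a subspace by separate projections onto each. We show that this iteration is itself universal, even when the convex set is a shifted orthant. For general convex sets, we find the sharp threshold on the Lipschitz constant that it can reach in $T$ steps.

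## 1 Background

### 1.1 Definitions

All vector norms are Euclidean, and $\|W\|$ is the spectral norm. A map $G$ is *nonexpansive* if it is 1-Lipschitz. It is *firmly nonexpansive* if
$$\|G(x)-G(y)\|^2\le (G(x)-G(y))^\top(x-y)\qquad\forall x,y.$$
The projection $\Pi_C$ onto a nonempty closed convex set $C$ is firmly nonexpansive. For $x\in C$,
$$x=\Pi_C(z)\iff (x-z)^\top(y-x)\ge0\quad\forall y\in C. \tag{1}$$

**Definition 1.1 (Spectral network).** A spectral network of depth $L$ with activation $\sigma$ is a map
$$\hat f=A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,$$
where each $A_l$ is affine and its matrix $W_l$ satisfies $\|W_l\|\le1$. The width is the largest dimension in which $\sigma$ is applied.

Our main activation is ReLU, which replaces each coordinate $t$ by $\max(t,0)$. We also consider the componentwise absolute value, and MaxMin, which sorts consecutive pairs of coordinates. With any of these, a spectral network is nonexpansive. This is the guarantee behind spectral normalization [3].

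### 1.2 Relationships

To solve a variational inequality with operator $F$ and feasible set $C$ approximately within a subspace $S$, Bertsekas [4] projects each update onto $C\cap S$. Gordon [2] projects onto the two sets in turn:
$$x_t=\Pi_C(z_{t-1}),\qquad z_t=\Pi_S(x_t-\alpha F(x_t)).$$
Both projections are nonexpansive, so he can compare this iteration to an ideal one that leaves $S$. The cost of the comparison depends only on the distance to $S$, however badly $S$ meets $C$. We will study the splitting, but we need only the case $F=0$:
$$x_t=\Pi_C(z_{t-1}),\qquad z_t=\Pi_S(x_t). \tag{2}$$

Suppose that $S$ is spanned by the orthonormal columns of $\Phi$, and that $C=\{z\mid z+\beta\ge0\}$ is a shifted orthant. In the coordinates $z=\Phi y$, one step of (2) is
$$y\mapsto\Phi^\top\big(\mathrm{ReLU}(\Phi y+\beta)-\beta\big). \tag{3}$$
So the iteration is a spectral ReLU network that repeats a single layer. (Layers of this form also appear in [5].)

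### 1.3 Expressiveness

Call a class of nonexpansive maps *universal* if it approximates every nonexpansive $f:K\to\mathbb R^k$ uniformly, for every compact $K\subset\mathbb R^d$.

Anil et al. [1] proved universality of MaxMin networks for $k=1$, with weights bounded in mixed and $\infty$-norms. They left the spectral norm open, and Neumayer et al. [6] raise the question again. Murari, Furuya, and Schönlieb [7] proved universality for certain residual networks, again for $k=1$, with linear maps that are not all held to spectral norm 1. The proofs in [1, 7] take maxima and minima of scalar functions. That approach has no direct analogue for vector outputs, and treating each output separately loses a factor $\sqrt k$ in the certified constant.

For ReLU the known results are negative. Under $\infty$-norm constraints, ReLU networks cannot approximate $|u|$ [8]. Under spectral constraints, they cannot represent it exactly [1, 6]. We will see that this second obstruction vanishes in the limit of large depth. To our knowledge, universality of spectral networks was not previously known for any of our three activations.

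## 2 A spiral

We want to carry each point $(u,0)$ to $(0,f(u))$ using only projections. Two classical ideas suggest a route. First, the motion $(u\cos\theta,\,f(u)\sin\theta)$ shrinks all distances monotonically as $\theta$ goes from $0$ to $\pi/2$. This is a form of the leapfrog lemma, used by Bezdek and Connelly [9]. Second, as von Neumann observed, projecting onto a slowly turning line rotates a vector with almost no loss of length.

So, fix an angle $\theta_0$ and a step $\omega\in(0,\pi/2)$, and put
$$
\begin{gathered}
(a_t,b_t)=(\cos\omega)^t\,\big(\cos(\theta_0+t\omega),\ \sin(\theta_0+t\omega)\big),\\
\tau=\tan\omega,\qquad h_t=\tau a_tb_t .
\end{gathered}\tag{4}
$$
For a pair $(u,v)\in\mathbb R^d\times\mathbb R^k$, define
$$p_t=(a_tu,\ b_tv),\qquad g=\tfrac12\big(\|u\|^2-\|v\|^2\big).$$
Primes denote the same quantities for a second pair $(u',v')$.

**Lemma 2.1.** Let $D=\frac12(\|u'-u\|^2-\|v'-v\|^2)$. Then $p_t-p_{t-1}=\tau(-b_tu,\ a_tv)$, and
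$$(p_t-p_{t-1})^\top(p'_t-p_t)=h_t\,\big(D-(g'-g)\big). \tag{5}$$

*Proof.* We get $(a_{t-1},b_{t-1})$ by rotating $(a_t,b_t)$ through $-\omega$ and dividing by $\cos\omega$. So it equals $(a_t+\tau b_t,\ b_t-\tau a_t)$, which gives the first claim. The left side of (5) is then
$$h_t\big(-u^\top(u'-u)+v^\top(v'-v)\big).$$
Now substitute $-u^\top(u'-u)=\frac12\|u'-u\|^2-\frac12(\|u'\|^2-\|u\|^2)$, and the same identity for $v$. ∎

On the graph of a nonexpansive map, $D\ge0$. So (5) has the sign required by (1), except for the term $g'-g$. (Similar algebra underlies Fitzpatrick's convex representation of monotone operators [10].) In each of the next two sections, we cancel this term by storing $g$ in an extra coordinate.

## 3 Universality—I

We begin with (2) for a general convex set $C$. For $T\ge2$, let
$$\gamma_T=\Big(\cos\frac{\pi}{2T}\Big)^T\ \ge\ 1-\frac{\pi^2}{8T}.$$
We work in $\mathbb R^d\times\mathbb R^k\times\mathbb R\times\mathbb R$, and take $S$ to be the hyperplane on which the last coordinate vanishes.

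**Definition 3.1.** A closed convex set $C$ *computes* $f:K\to\mathbb R^k$ in $T$ steps if there are numbers $\bar s_t$ such that, for every $u\in K$, the iteration (2) started at $z_0=(u,0,0,0)$ satisfies
$$z_t=(0,\ f(u),\ \bar s_t,\ 0)\qquad\forall t\ge T.$$

**Theorem 3.1.** Let $K\subset\mathbb R^d$ be nonempty and bounded. If the Lipschitz constant of $f$ is less than $\gamma_T$, then some compact convex set computes $f$ in $T$ steps. If it is greater than $\gamma_T$, then no closed convex set does.

*Proof.* For the first claim, use (4) with $\theta_0=0$ and $\omega=\pi/(2T)$ for $t\le T$. Hold $(a_t,b_t)=(0,\gamma_T)$ and $h_t=0$ for $t\ge T$; then (5) holds for all $t\ge1$. Pair each $u\in K$ with $v=f(u)/\gamma_T$. For some $\lambda>0$, any two such pairs satisfy $D\ge\lambda\|u'-u\|^2$.

The last two coordinates will serve as a clock. In the plane, run alternating projections between the unit disk centered at $o=(1,1)$ and the horizontal axis, starting at $\zeta_0=(s_0,0)=(0,0)$. Call the points on the circle $\xi_t=(s_t,r_t)$, and those on the axis $\zeta_t=(s_t,0)$. By induction $s_{t-1}<s_t<1$ and $r_t>0$. Also $\xi_t-\zeta_{t-1}=\ell_t(o-\xi_t)$ with $\ell_t>0$. Since all $\xi_t$ lie on the circle,
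$$(\xi_t-\zeta_{t-1})^\top(\xi_j-\xi_t)=\tfrac12\ell_t\|\xi_j-\xi_t\|^2. \tag{6}$$

For a large number $M$, define
$$\rho_t=\sqrt{M^2r_t^2+2h_tg},\qquad x_t=(p_t,\ Ms_t,\ \rho_t),\qquad z_t=(p_t,\ Ms_t,\ 0).$$
Below, $O(\cdot)$ refers to $M\to\infty$ and is uniform over $K$ and over all time indices. Since $g$ is bounded, $\rho_t=Mr_t+O(1/M)$ for $1\le t<T$. For $t\ge T$ we have $\rho_t=Mr_t$ exactly.

Let $C$ be the closed convex hull of the points $x_t$, over all $t\ge1$ and $u\in K$. It is compact. Clearly $z_0=(u,0,0,0)$ and $\Pi_S(x_t)=z_t$, and $z_t$ has the required form for $t\ge T$. By (1), it remains to show that
$$I=(x_t-z_{t-1})^\top(x'_j-x_t)\ge0$$
for all $t,j\ge1$ and $u,u'\in K$. There are three cases.

*Case $j=t$.* We have
$$\rho_t(\rho'_t-\rho_t)=h_t(g'-g)-\tfrac12(\rho'_t-\rho_t)^2,$$
so (5) gives $I=h_tD-\frac12(\rho'_t-\rho_t)^2$. This is zero if $t\ge T$. For the finitely many $t<T$ we have $h_t>0$. Since $g$ is a Lipschitz function of $u\in K$,
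$$|\rho'_t-\rho_t|=\frac{2h_t|g'-g|}{\rho_t+\rho'_t}=O(1/M)\,\|u'-u\|.$$
So $I\ge0$ for large $M$.

*Case $j\ne t$ and $t\le T$.* By (6),
$$I=\tfrac12M^2\ell_t\|\xi_j-\xi_t\|^2+O(M).$$
Here $\|\xi_j-\xi_t\|\ge\min(s_t-s_{t-1},\,s_{t+1}-s_t)>0$, and $t$ takes finitely many values. So $I>0$ for large $M$.

*Case $j\ne t$ and $t>T$.* Now $x_t-z_{t-1}$ is exactly $(0,\,0,\,M\ell_t(o-\xi_t))$. Therefore
$$I\ge M\ell_t\Big(\tfrac M2\|\xi_j-\xi_t\|^2-|\rho'_j-Mr_j|\Big).$$
The last term vanishes if $j\ge T$. If $j<T$ it is $O(1/M)$, while $\|\xi_j-\xi_t\|\ge s_T-s_{T-1}$. Again $I\ge0$ for large $M$, which proves the first claim.

For the second claim, suppose $C$ computes $f$, and take $u,u'$ with $f(u)\ne f(u')$. Let $\Delta_t=z'_t-z_t$, which lies in $S$. Firm nonexpansiveness gives
$$\|\Delta_t\|^2\le\|x'_t-x_t\|^2\le(x'_t-x_t)^\top\Delta_{t-1}=\Delta_t^\top\Delta_{t-1}.$$
So for $t\le T$ we have $0<\|\Delta_t\|\le\|\Delta_{t-1}\|\cos\phi_t$, where $\phi_t<\pi/2$ is the angle between the two vectors. Since $\Delta_T\perp\Delta_0$, these angles sum to at least $\pi/2$. The function $\log\cos$ is concave and decreasing on $[0,\pi/2)$, so $\prod_t\cos\phi_t\le\gamma_T$. That is, $\|f(u')-f(u)\|\le\gamma_T\|u'-u\|$. ∎

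In particular, for any nonexpansive $f$, we can compute $(1-\epsilon)f$ exactly in $O(1/\epsilon)$ steps, in any dimension. Hundal [11] also steered alternating projections along a prescribed curve, in his example of failure of norm convergence. Here one set steers a whole family of trajectories at once.

The theorem has a second reading. On $S$, one step of (2) is a unit gradient step on the convex, 1-smooth function $\frac12\operatorname{dist}(\cdot,C)^2$. So, in gradient descent on a smooth convex function, one block of the limit can depend on another block of the starting point through any strict contraction.

## 4 Universality—II

Theorem 3.1 does not yet give a network, since $\Pi_C$ may be complicated. But a convex set is an intersection of halfspaces, and projection onto a halfspace needs only one threshold. So we split once more, and project onto the halfspaces separately. To keep them from interfering with one another, we follow only finitely many points and turn the spiral more slowly.

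Let $f:K\to\mathbb R^k$ be nonexpansive, with $K$ compact. We assume that $K$ and $f(K)$ lie in unit balls about the origin. This loses nothing, since our activations are positively homogeneous and we can rescale the biases.

Fix $\epsilon\in(0,\frac12]$. Let $u_1,\dots,u_N$ be a maximal subset of $K$ with pairwise distances at least $\epsilon$. Comparing volumes gives $N\le(3/\epsilon)^d$. Pair $u_i$ with $v_i=(1-\epsilon)f(u_i)$, and write $g_i$ and $D_{ij}$ for the corresponding values of $g$ and $D$. For $i\ne j$,
$$D_{ij}\ge\tfrac12\big(1-(1-\epsilon)^2\big)\epsilon^2\ge\epsilon^3/2. \tag{7}$$

Use (4) with
$$T=\lceil32\epsilon^{-5}\rceil,\qquad\theta_0=\epsilon,\qquad\omega=(\pi/2-2\epsilon)/T,$$
and put $c_t=2a_tb_t/\epsilon$. We claim that, for $0\le t\le T$,
$$\tau\le2\omega\le\epsilon^5/8,\qquad(\cos\omega)^t\ge1-\omega,\qquad1\le c_t\le1/\epsilon. \tag{8}$$
The first bound follows from $\omega\le2/T$. The second follows from $(\cos\omega)^t\ge1-T\omega^2/2$. For the third, $a_tb_t\le\frac12$; and since the angle stays in $[\epsilon,\pi/2-\epsilon]$,
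$$a_tb_t\ge\tfrac12(1-\omega)^2\sin2\epsilon\ge(1-\omega)^2\,2\epsilon/\pi\ge\epsilon/2.$$

Let $n=d+k+1$. Our ideal trajectories in $\mathbb R^n$, and their steps, are
$$
\begin{aligned}
q_i^t&=\Big(a_tu_i,\ \ b_tv_i,\ \ \tfrac\epsilon2g_i+\tau\textstyle\sum_{s=1}^tc_s\Big),\\
e_i^t&=q_i^t-q_i^{t-1}=\tau\,(-b_tu_i,\ a_tv_i,\ c_t).
\end{aligned}
$$
For $1\le t\le T$ and $1\le i\le N$, define the halfspace
$$H_i^t=\{y\mid(e_i^t)^\top(y-q_i^t)\ge0\}.$$
Projection onto it advances one point and leaves the others alone:

**Lemma 4.1.** Projection onto $H_i^t$ sends $q_i^{t-1}$ to $q_i^t$. Furthermore, $H_i^t$ contains $q_j^{t-1}$ for every $j\ne i$, and it contains $q_j^s$ for every $j$ and every $s\ge t$.

*Proof.* The first claim is (1). For the others, Lemma 2.1 gives
$$(e_i^t)^\top(q_j^t-q_i^t)=h_tD_{ij}\ge0, \tag{9}$$
since the last coordinate contributes $\tau c_t\frac\epsilon2(g_j-g_i)=h_t(g_j-g_i)$. Next,
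$$(e_i^t)^\top e_j^s=\tau^2\big(b_tb_s\,u_i^\top u_j+a_ta_s\,v_i^\top v_j+c_tc_s\big).$$
The first two terms in parentheses have total magnitude at most $a_ta_s+b_tb_s\le1\le c_tc_s$. So
$$0\le(e_i^t)^\top e_j^s\le2\tau^2c_tc_s. \tag{10}$$
Together, (9) and the lower bound in (10) show that $q_j^s\in H_i^t$ for $s\ge t$. Finally, for $j\ne i$, (7)–(10) give
$$(e_i^t)^\top(q_j^{t-1}-q_i^t)\ \ge\ h_tD_{ij}-2\tau^2c_t^2\ \ge\ \tau c_t\big(\epsilon^4/4-2\tau c_t\big)\ \ge\ 0.\qquad∎$$

The ideal starting point $q_i^0$ is not available to a network, since it already contains a small multiple of the answer. As in Gordon's error bound, we need it only to be close to the subspace we can reach. Let $P:\mathbb R^n\to\mathbb R^k$ extract the middle block.

**Lemma 4.2.** For each $u\in K$ there is an $i$ such that
$$\|(u,0,0)-q_i^0\|\le\tfrac94\epsilon,\qquad\|Pq_i^T-f(u)\|\le\tfrac52\epsilon.$$

*Proof.* By maximality, some $u_i$ is within $\epsilon$ of $u$. The first bound follows from
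$$\|(u_i,0,0)-q_i^0\|\le\sqrt{(1-\cos\epsilon)^2+\sin^2\epsilon}+\tfrac\epsilon2|g_i|\le\epsilon+\tfrac\epsilon4 .$$
For the second, $Pq_i^T=(\cos\omega)^T(\cos\epsilon)(1-\epsilon)f(u_i)$. The scalar factor differs from 1 by at most $\omega+\epsilon^2/2+\epsilon\le\frac32\epsilon$, and $\|f(u_i)-f(u)\|\le\epsilon$. ∎

We can now answer the question of [1].

**Theorem 4.3.** There is a spectral ReLU network $\hat f$ of width $d+k+1$ and depth $N\lceil32\epsilon^{-5}\rceil$ such that
$$\|\hat f(u)-f(u)\|\le5\epsilon\qquad\forall u\in K.$$
Its first matrix has orthonormal columns, its last has orthonormal rows, and all others are orthogonal. The same holds for the absolute value, and for MaxMin with the width rounded up to an even number.

*Proof.* List the halfspaces as $H_1,\dots,H_L$, where $L=NT$, ordered first by $t$ and then by $i$. Let $\Psi=\Pi_{H_L}\circ\cdots\circ\Pi_{H_1}$. By Lemma 4.1, round $t$ moves every $q_i^{t-1}$ to $q_i^t$, so $\Psi(q_i^0)=q_i^T$. Since $\Psi$ is nonexpansive, Lemma 4.2 gives
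$$\|P\Psi(u,0,0)-f(u)\|\le\tfrac94\epsilon+\tfrac52\epsilon\le5\epsilon.$$

Write $H_l=\{y\mid w_l^\top y\ge\kappa_l\}$ with $\|w_l\|=1$. Let $Q_l$ be an orthogonal matrix with first row $w_l^\top$. Let $\beta_l$ have first entry $-\kappa_l$ and large positive entries elsewhere. If those entries are large enough, then on any given bounded set only the first coordinate is ever thresholded, so
$$\Pi_{H_l}(y)=Q_l^\top\big(\mathrm{ReLU}(Q_ly+\beta_l)-\beta_l\big).$$
Merging adjacent affine maps yields a network with hidden weights $Q_{l+1}Q_l^\top$ that agrees with $P\Psi(u,0,0)$ on $K$.

For the other two activations, replace each projection by a *fold*, which fixes a halfspace and reflects its complement. Use the halfspace that contains $H_i^t$ and is bounded by the perpendicular bisector of $q_i^{t-1}$ and $q_i^t$. This fold is nonexpansive and acts on the ideal points just as the projection does, so the error bound is unchanged. After a rotation and a shift, a fold is the absolute value of one coordinate, or MaxMin on one pair. Large biases make the activation act as the identity on the remaining coordinates. ∎

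The width does not depend on $\epsilon$, and the depth depends on the dimension only through $N$. So we can fit a finite nonexpansive data set to fixed accuracy with depth linear in its size.

Two consequences follow at once. First, the dual formula for the Wasserstein-1 distance between compactly supported measures remains exact when we restrict it to spectral ReLU networks.

Second, let $J$ be the resolvent of any maximal monotone operator on $\mathbb R^d$. By Minty's theorem, the resolvents are exactly the maps $(I+f)/2$ with $f$ nonexpansive on $\mathbb R^d$. So $J$ is a locally uniform limit of resolvents $(I+\hat f)/2$, with $\hat f$ a spectral ReLU network of width $2d+1$. Pesquet et al. [12] proved an approximation result of this kind for the subclass of operators that they call stationary.

## 5 Tied weights

Section 3 uses one complicated set, and Section 4 uses many simple ones. It turns out that one simple set is enough: the iteration (3), which alternates between a shifted orthant and a fixed subspace, is already universal. We keep the notation of Section 4.

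**Theorem 5.1.** There are a matrix $\Phi\in\mathbb R^{(L+n)\times n}$ with orthonormal columns, a vector $\beta$, and an integer $R$ such that, for every $u\in K$, the iterates $y^{(t)}$ of (3) from $y^{(0)}=(u,0,0)$ satisfy
$$\|Py^{(t)}-f(u)\|\le6\epsilon\qquad\forall t\ge R.$$

*Proof.* We apply all the projections simultaneously, with weights so different that they take effect one at a time. Let $M=\lceil15L/\epsilon^2\rceil$ and $\mu_l=M^{-2l}$, and define
$$G(y)=y+\sum_{l=1}^L\mu_l\big(\Pi_{H_l}(y)-y\big).$$
This is a convex combination of the identity and some projections, so it is nonexpansive.

Fix $i$, and let $y_0=q_i^0$ and $y_l=\Pi_{H_l}(y_{l-1})$. By Lemma 4.1,
$$y_l\in H_1\cap\dots\cap H_l .$$
In particular $y_L=q_i^T$ lies in every halfspace, so it is a fixed point of $G$. By (8) and (10), the polygonal path $y_0,\dots,y_L$ has length at most $\sqrt2\,T\tau/\epsilon\le B$, where $B=5/\epsilon$.

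Take any $y$ on the segment from $y_{l-1}$ to $y_l$. It lies in $H_j$ for $j<l$, because both endpoints do. Its projection onto $H_l$ is $y_l$. Its distance to any later halfspace is at most $\|y-y_L\|\le B$. Therefore
$$\big\|G(y)-\big(y+\mu_l(y_l-y)\big)\big\|\le B\sum_{j>l}\mu_j\le2BM^{-2l-2}.$$
Apply this bound along the points $y_l+(1-\mu_l)^r(y_{l-1}-y_l)$ for $0\le r<R_l$, where $R_l=M^{2l+1}$. Since $G$ is nonexpansive, the errors at most add:
$$\|G^{R_l}(y_{l-1})-y_l\|\le2B/M+Be^{-M}\le3B/M.$$
With $R=\sum_lR_l$, we get $\|G^R(q_i^0)-q_i^T\|\le3BL/M\le\epsilon$. The same bound holds at all later times, since $q_i^T$ is a fixed point. Lemma 4.2 now gives $\|PG^t(u,0,0)-f(u)\|\le6\epsilon$ for $t\ge R$.

It remains to write $G$ in the form (3). For $l\le L$, let row $l$ of $\Phi$ be $\sqrt{\mu_l}\,w_l^\top$, and let entry $l$ of $\beta$ be $-\sqrt{\mu_l}\,\kappa_l$. Let the last $n$ rows of $\Phi$ be
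$$\Big(I-\sum_l\mu_lw_lw_l^\top\Big)^{1/2},$$
so that $\Phi^\top\Phi=I$. The orbits under $G$ of the points $(u,0,0)$, $u\in K$, lie in one bounded set, because $G$ is nonexpansive and has a fixed point. Choose the last $n$ entries of $\beta$ so large that those rows are never thresholded on this set. There, (3) equals
$$y+\Phi^\top\mathrm{ReLU}(-\Phi y-\beta)=y+\sum_l\mu_lw_l\max(\kappa_l-w_l^\top y,\,0)=G(y).\qquad∎$$

Our value of $R$ is at least exponential in $L$, so this theorem says nothing about efficiency.

## 6 Lower bounds

We first show that large depth cannot be avoided, whatever the width. The next lemma is a quantitative version of the obstruction found in [1, 6].

**Lemma 6.1.** Let $\hat f$ be a composition of $L$ firmly nonexpansive maps and any number of nonexpansive affine maps. If $\hat f$ is within $\epsilon$ of $|u|$ at $u=-1,0,1$, then $\epsilon\ge1/(4(L+1))$.

*Proof.* We may assume $m=1-2\epsilon>0$. At each stage, let $\Delta$ be the image of $1$ minus the image of $0$, and let $\Delta'$ be the image of $0$ minus the image of $-1$. Initially $\Delta=\Delta'=1$. At the end, $\Delta\ge m$ and $\Delta'\le-m$.

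An affine stage does not increase $\|\Delta\|$, $\|\Delta'\|$, or $\|\Delta-\Delta'\|$. A firmly nonexpansive stage satisfies
$$\|\Delta_{\rm new}-\Delta\|^2\le\|\Delta\|^2-\|\Delta_{\rm new}\|^2 .$$
By Cauchy–Schwarz, the $L$ such stages move $\Delta$ by at most $\sqrt{L(1-m^2)}$ in total, and likewise $\Delta'$. So $2m\le2\sqrt{L(1-m^2)}$, which gives $1/(L+1)\le1-m^2\le4\epsilon$. ∎

The lemma applies to ReLU, which is a projection. It also shows that the splitting in (2) is essential. Projection onto $C\cap S$ is a single firmly nonexpansive map, and repeating it changes nothing. So it approximates $|u|$ with error at least $1/8$, for any nonexpansive affine encoding and decoding.

At fixed width, a standard counting argument gives a stronger bound.

**Lemma 6.2.** Fix $d$ and a width. If spectral ReLU networks of that width and depth at most $L$ approximate every nonexpansive scalar function on the unit ball to within $\epsilon$, then $L=\Omega(\epsilon^{-d}/\log(1/\epsilon))$ as $\epsilon\to0$.

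*Proof.* Subtract from each layer its value at input $0$. The layers take the form $y\mapsto\mathrm{ReLU}(Wy+\beta)-\mathrm{ReLU}(\beta)$, and they map unit balls into unit balls. On the unit ball, clipping the entries of $\beta$ to $[-1,1]$ has no effect. Moving $W$ and $\beta$ by at most $\eta$ changes a layer by at most $3\eta$, and such changes at most add across layers. So the functions $\hat f-\hat f(0)$ can be covered by $\exp(O(L\log(L/\epsilon)))$ balls of radius $\epsilon$ in the uniform norm.

On the other hand, choose signs for $\Omega(\epsilon^{-d})$ disjoint cones of height $4\epsilon$ and slope 1, placed away from the origin. This gives $\exp(\Omega(\epsilon^{-d}))$ nonexpansive functions that vanish at $0$ and are $8\epsilon$ apart. Each is within $3\epsilon$ of the center of a covering ball, so no two share a center. Comparing the two counts proves the claim. ∎

So the exponent in our depth bound $O(\epsilon^{-d-5})$ is within 5 of optimal. For the width, we use the "simplex with flaps" of Belk and Connelly [13] and Cheng, Tan, and Zheng [14]. The rigidity argument below is theirs; we add only the reduction from networks.

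**Lemma 6.3.** For $k=d$, spectral ReLU networks of width at most $2d-1$ are not universal.

*Proof.* For $d=1$ such networks are monotone, so assume $d\ge2$. Let $v_0,\dots,v_d\in\mathbb R^d$ be unit vectors with $v_i^\top v_j=-1/d$ for $i\ne j$. Let $K$ consist of the points $v_j$ and $v_j-v_i$ for $i\ne j$, and define
$$f(v_j)=v_j,\qquad f(v_j-v_i)=v_j+v_i .$$
The squared distance between $v_j-v_i$ and $v_l$ decreases under $f$ by $4v_i^\top(v_l-v_j)$. This is positive if $l=i$ and zero otherwise. The squared distance between $v_j-v_i$ and $v_{j'}-v_{i'}$ decreases by
$$4v_i^\top(v_{j'}-v_j)+4v_{i'}^\top(v_j-v_{j'})\ge0,$$
which is zero if $i=i'$ or $j=j'$. So $f$ is nonexpansive.

Suppose networks of width at most $2d-1$ converge to $f$ on $K$. As $s$ goes from 0 to 1, interpolate each activation by $(1-s)y+s\,\mathrm{ReLU}(y)$. Interpolate each affine map, up to congruence, by $((1-s)I+sW^\top W)^{1/2}y$. Throughout, the images of $K$ fit in $\mathbb R^{2d-1}$, and their pairwise distances change continuously and never increase.

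Stop when the squared distance between the images of $v_1-v_0$ and $v_0$ is halfway between its values in $K$ and in $f(K)$. Every sufficiently accurate network passes through this value. After translating and passing to a subsequence, the stopped configurations converge. The limit lies in $\mathbb R^{2d-1}$, and each of its distances lies between the corresponding distances in $K$ and $f(K)$. In particular, it keeps every distance that $f$ preserves.

So we may place the limit's image of $v_j$ at $v_j\in\mathbb R^d\subset\mathbb R^{2d-1}$. Write the image of $v_j-v_i$ as $v_j+\eta_{ij}$. The preserved distances give three facts:

- From the distances to $v_l$ with $l\ne i$: $\eta_{ij}$ is a unit vector orthogonal to every such $v_j-v_l$. Its component in $\mathbb R^d$ is therefore a multiple of $v_i$.
- From the pairs with $i=i'$: $\eta_{ij}$ does not depend on $j$. Write it as $\eta_i=\alpha_iv_i+\nu_i$ with $\nu_i\perp\mathbb R^d$.
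- From the pairs with $j=j'$, which exist for all $i\ne i'$ because $d\ge2$: the $\eta_i$ have the same Gram matrix as the $v_i$.

The last fact gives $\sum_i\eta_i=0$, so all $\alpha_i$ equal one number $\alpha$. The squared distance that we used for stopping is
$$\|v_1-v_0\|^2+1+2\alpha\,v_0^\top(v_1-v_0).$$
Its values in $K$ and $f(K)$ correspond to $\alpha=-1$ and $\alpha=1$, so halfway means $\alpha=0$. But then the $\nu_i$ have the same Gram matrix as the $v_i$, and span $d$ dimensions orthogonal to $\mathbb R^d$. This is impossible in $\mathbb R^{2d-1}$. ∎

Together with Theorem 4.3, this shows that for $k=d$ the least universal width of spectral ReLU networks is $2d$ or $2d+1$. We have not determined which.
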